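# Second-Order Partial Recovery Bounds for the Sparse Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider community detection in the symmetric two-community stochastic block model with edge probabilities $a/n$ and $b/n$, for fixed $a>b>0$. When $(a-b)^2>2(a+b)$, the smallest expected proportion of misclassified nodes is known to converge to a constant $p^*<\frac12$. We determine the next term throughout this range. Matching upper and lower bounds show that the optimum is $p^*-\kappa/\sqrt n+o(1/\sqrt n)$, where $\kappa$ is strictly positive and is given by a linear integral equation. The correction comes entirely from isolated nodes and other small components.

## I. Introduction

Community detection asks how much of a hidden partition can be learned from a graph, and the stochastic block model (SBM) is the standard setting for its information-theoretic study. At bounded average degree, every decoder mislabels a positive proportion of the nodes. The *partial recovery* problem is to find the smallest achievable proportion.

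For two symmetric communities, the limit of this proportion as the number of nodes grows is now known. This paper determines how the optimum approaches its limit.

### A. The Symmetric Two-Community SBM

The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $\{\pm1\}$. Given the labels, the graph $G$ contains each pair $ij$ independently, with probability $a/n$ if $\sigma_i=\sigma_j$ and $b/n$ otherwise. The constants $a>b>0$ are known. We put
$$d=\frac{a+b}2,\qquad \lambda=\frac{a-b}{a+b},$$
so that the edge probability is $d(1+\lambda\sigma_i\sigma_j)/n$. A decoder, possibly randomized, maps $G$ to $\hat\sigma\in\{\pm1\}^n$. Its proportion of errors, up to swapping the two communities, is
$$r(\sigma,\hat\sigma)=\frac12\Big(1-\frac{|\hat\sigma\cdot\sigma|}{n}\Big).$$

### B. Previous Work and Contributions

*Correlated recovery*, meaning an error bounded below $\frac12$, is possible exactly when $d\lambda^2>1$, that is, $(a-b)^2>2(a+b)$. This was predicted in [2] and proved in [3]–[5]. *Exact recovery* requires logarithmic degrees [6], and the optimal error exponent for growing degrees is found in [7], [8].

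For *partial recovery* at fixed $a$ and $b$, Scarlett and Cevher [1] bounded the limiting error above and below by the errors of two Poisson tests. Mossel, Neeman and Sly [9] showed that for large $d\lambda^2$ the limit equals the error $p^*$ of reconstruction on a tree. The range was enlarged in [10], and Yu and Polyanskiy [11] reached all $d\lambda^2>1$. Hopkins *et al.* [12] recently attained error $p^*+\epsilon$ in nearly linear time, even with adversarial edges. These results give $\min_{\hat\sigma}\mathbb E[r]=p^*+o(1)$. We know of no earlier rate of convergence.

We prove that, whenever $d\lambda^2>1$,
$$\min_{\hat\sigma}\mathbb E[r(\sigma,\hat\sigma)]=p^*-\frac{\kappa}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big),\qquad \kappa>0. \tag{1}$$
The proof uses the uniqueness theorem of [11] and the cavity method in the style of Talagrand [13]. Its main step shows that posterior correlations decay exponentially with graph distance. Other borrowed ideas are credited where they appear.

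### C. Notation

We write $x\oplus y=\frac{x+y}{1+xy}$, which is addition in $\operatorname{artanh}$ coordinates. For a vector indexed by nodes, $\bar x=\frac1n\sum_ix_i$. For a law $\mu$, we write $\bar\mu$ for its mean and $\mu(\phi)=\int\phi\,d\mu$. The ball of radius $l$ about node $i$ is $B_l(i)$, and $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,C$ do not depend on $n$ and may change between occurrences.

A quantity is *negligible* if it is $O(n^{-L})$ for every $L$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $o_1$ for a random variable, or random function, whose supremum norm has expectation $o(n^{-1/2})$.

## II. Main Results

We assume $d\lambda^2>1$ throughout. The proofs are in Section III.

Take a Galton–Watson tree with Poisson($d$) offspring, and let $\rho$ be its extinction probability, so that $\rho=e^{-d(1-\rho)}$ and $d\rho<1$. The root has a uniform label $s$, and each child copies its parent's label with probability $\frac{1+\lambda}2$. By reverse martingale convergence, we may define
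$$M=\lim_{R\to\infty}\mathbb E[s\mid\text{tree, labels at depth }R],\qquad p^*=\frac{1-\mathbb E|M|}2 .$$
For a function $g$ on $[-1,1]$, put
$$\mathcal Lg(x)=d\lambda\,\mathbb E\Big[(1-M^2)\Big(\frac{g(M\oplus\lambda x)}{1+\lambda xM}-g(M)\Big)\Big].$$
Let $g$ be a smooth solution of $g=1+\mathcal Lg$, and define
$$v=1-\mathbb E[(1-M^2)g(M)],\qquad \kappa=\frac{d\lambda\rho}{1-d\lambda\rho}\sqrt{\frac v{2\pi}} . \tag{2}$$
Lemma 5 shows that a solution exists, that all solutions give the same $v$, and that $0<v\le1$.

### A. Necessary Condition

**Theorem 1** (Necessary Condition). *If $a>b>0$ and $(a-b)^2>2(a+b)$, then, uniformly over all decoders,*
$$\mathbb E[r(\sigma,\hat\sigma)]\ge p^*-\frac\kappa{\sqrt n}-o\Big(\frac1{\sqrt n}\Big).$$

### B. Sufficient Conditions

Our decoder has two steps. A preliminary estimate fixes the global sign, and each node then receives its more likely label given the graph and that sign. We first give a high-probability guarantee.

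**Theorem 2** (High-Probability Sufficient Condition). *Under the same assumptions, there are $c>0$ and a decoder such that, for every $L$ and all large $n$,*
$$\mathbb P\big[\,|r(\sigma,\hat\sigma)-p^*|>n^{-c}\big]\le n^{-L}.$$

The next bound matches Theorem 1 and so proves (1).

**Theorem 3** (Refined Sufficient Condition). *The same decoder satisfies*
$$\mathbb E[r(\sigma,\hat\sigma)]\le p^*-\frac\kappa{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).$$

### C. Discussion

The two community sizes differ by order $\sqrt n$, and the graph carries information about this difference. The posterior mean of $\sqrt n\,\bar\sigma$ turns out to be asymptotically $N(0,v)$. A component with no edges to the rest of the graph is slightly more likely to lie in the smaller community. This is the effect of the non-edge field in [2], and it gives each node of a small component an advantage of order $n^{-1/2}$. These advantages add up to $\kappa/\sqrt n$. Much of the proof is spent showing that the remaining nodes contribute nothing at this order.

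Section II-C of [1] asks for an achievability bound that holds with probability $1-o(1/n)$. Theorem 2 gives one at the optimal error level.

We do not claim that our decoder is efficient, and we do not treat $d\lambda^2\le1$.

### D. Numerical Example

For $(a,b)=(5,1)$ we have $\rho\approx0.0595$ and $\kappa\approx0.054\sqrt v$. For $(a,b)=(3,0.2)$, small components are more common, with $\rho\approx0.358$ and $\kappa\approx0.40\sqrt v$. We have not evaluated $v$ numerically. Neither pair satisfies the hypothesis of [1, Thm. 3].

## III. Proofs

Sections III-A to III-F develop the estimates shared by the three theorems, which are then deduced in Sections III-G to III-I.

### A. Stability of the Tree Recursion

Let $\nu$ be the law of $M$. It is symmetric about zero, $|M|<1$, $\mathbb E[s|M]=M$, and $M=0$ on extinction. Moreover $q:=\mathbb EM^2>0$, since $d\lambda^2>1$ [14], [15].

For a law $\mu$ on $[-1,1]$, let $\mathsf E_\mu$ refer to the following experiment. The sign $s$ is uniform, $\{x_u\}$ is a Poisson process with intensity $d(1+\lambda sx)\mu(dx)$, and $X=\bigoplus_u\lambda x_u$. Let $Q\mu$ be the law of $X$. The map $Q$ is weakly continuous, and under $\mathsf E_\nu$ the pair $(s,X)$ has the law of $(s,M)$. Bayes' rule gives
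$$\mathsf E_\mu[s\mid X]=X\oplus\tanh(-d\lambda\bar\mu). \tag{3}$$
We use the following theorem of Yu and Polyanskiy [11, Thm. 1]: *for every symmetric $\mu\ne\delta_0$, the iterates $Q^j\mu$ converge weakly to $\nu$.*

If the intensity is $(1-t)\pi_s^0+t\pi_s^1$, the derivative formula for Poisson processes reads
$$\frac{d}{dt}\mathsf E\,\phi(s,X)=\mathsf E\int\big[\phi(s,X\oplus\lambda x)-\phi(s,X)\big](\pi_s^1-\pi_s^0)(dx). \tag{4}$$
We also have the identity
$$(1+\lambda mx)\,|m\oplus\lambda x-z|=\lambda(1-mz)\,|x-z_m|,\qquad z_m:=\frac{z-m}{\lambda(1-mz)}. \tag{5}$$

Let $\mathcal C_0$ be the space of continuous functions on $[-1,1]$ that vanish at $\pm1$. Extending $f$ by zero outside $[-1,1]$, define
$$D_\mu(z)=\int(|x-z|+xz)\,(\mu-\nu)(dx),\qquad T_\beta f(z)=d\lambda\int(1-mz)f(z_m)\,\beta(dm).$$
Then $D_\mu\in\mathcal C_0$. For each $f\in\mathcal C_0$, the function $T_\beta f\in\mathcal C_0$ depends continuously on $\beta$ in the weak topology.

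Apply (4) along the segment from $\nu$ to $\mu$, replace $s$ by $X$ using (3), and use (5). With $\beta=\int_0^1Q(\nu+t(\mu-\nu))\,dt$, we obtain
$$(Q\mu-\nu)(|\cdot-z|)=T_\beta D_\mu(z)-\bar\mu\,c_\beta(z)+O\big(|\bar\mu|\,\mathcal W_1(\mu,\nu)\big). \tag{6}$$
Here $\mathcal W_1$ is the Wasserstein distance, and
$$c_\beta(z)=d\lambda\int\big[(1-mz)\max(-1,\min(1,z_m))+m|m-z|\big]\beta(dm)$$
is jointly continuous. For symmetric $\mu$, (6) says that $D_{Q\mu}=T_\beta D_\mu$.

**Lemma 1.**

*(a) Conditionally on survival of the tree, $M$ has no atoms.*

*(b) In a norm $\|\cdot\|_*$ on $\mathcal C_0$ equivalent to the supremum norm, $\|T_\beta\|_*\le1-c$ for all $\beta$ in a weak neighborhood of $\nu$.*

*(c) There is a Lipschitz function $h\ge1$ on $[-1,1]$ with $\mathcal Sh=h-1$, where*
$$\mathcal Sh(x)=d\lambda^2\,\mathbb E\Big[\frac{(1-M^2)^2}{(1+\lambda xM)^3}\,h(M\oplus\lambda x)\Big].$$

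*Proof.* (a) Condition on survival and on $s=1$, and let $p$ be the largest atom of $M$. Then $\operatorname{artanh}M$ is a sum of $J\ge1$ i.i.d. terms $\pm\operatorname{artanh}(\lambda M')$, one for each surviving child, where $M'$ has the same conditional law as $M$. For each value of $J$, the atoms of this sum are at most $p$. They tend to zero as $J\to\infty$, because the terms are not constant. Since $J$ is unbounded, $p=0$.

(b) Put $\omega(z)=\mathbb E[M\operatorname{sign}(M-z)]=\mathbb E[|M|;|M|>|z|]$, which lies in $\mathcal C_0$ by (a). We claim that
$$T_\nu\omega<\omega\quad\text{on }(-1,1). \tag{7}$$
This is an infinitesimal form of the stringy tree lemma of [15] and of its strict version in [11].

Let $Y_1,Y_2,\dots$ be i.i.d. copies of $\lambda M$. Put $X_k=Y_1\oplus\dots\oplus Y_k$ and $\Pi_k=\frac12\sum_{s}\prod_{u\le k}(1+sY_u)$, so that $\Pi_{k+1}=\Pi_k(1+X_kY_{k+1})$. For an even convex Lipschitz function $\phi$, define
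$$\Xi_k(\phi)=\mathbb E\Big[\Pi_kX_k\phi'(X_k)-\sum_{u\le k}Y_u\,\partial_{Y_u}\big(\Pi_k\phi(X_k)\big)\Big].$$
By (a), the points where $\phi$ is not differentiable do not matter. Let $\phi_z=\frac12(|\cdot-z|+|\cdot+z|)$. By $Q\nu=\nu$ and (5), the average of $\Xi_k(\phi_z)$ over $k\sim\text{Poisson}(d)$ is $\omega(z)-T_\nu\omega(z)$.

The operator $\mathcal P\phi(x)=\mathbb E[(1+xY_1)\phi(x\oplus Y_1)]$ preserves even convex functions. The function $G_\phi(t)=t\phi'(t)-\phi(t)$ is even and nondecreasing in $|t|$. For $t=x\oplus y$, differentiation gives
$$(1+xy)\,t\phi'(t)-(x\partial_x+y\partial_y)\big[(1+xy)\phi(t)\big]=2xy\,G_\phi(t).$$
Consequently
$$\Xi_{k+1}(\phi)=\Xi_k(\mathcal P\phi)+2\,\mathbb E[\Pi_kX_kY_{k+1}G_\phi(X_{k+1})].$$
Averaging over the sign of $Y_{k+1}$ shows that the last term is nonnegative. Hence $\Xi_0=\Xi_1=0$ and $\Xi_{l+2}(\phi)\ge\Xi_2(\mathcal P^l\phi)\ge0$, where
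$$\Xi_2(\phi)=\mathbb E\Big[|Y_1Y_2|\big(G_\phi(|Y_1|\oplus|Y_2|)-G_\phi(|Y_1|\oplus(-|Y_2|))\big)\Big].$$

Fix $y>0$ in the support of $Y_1$. Then $\Xi_2(\phi)>0$ whenever $\phi''$ charges the interval $(0,y\oplus y)$. By (5), $\mathcal P^l\phi_z$ is a positive mixture of the functions $|\cdot-z'|$ with $z'=\pm z\oplus(-X_l)$. For some $l$, this random walk lies in $(0,y\oplus y)$ with positive probability, because it can take steps close to $\pm y$. This proves (7).

The function $T_\nu1$ is bounded and tends to zero as $|z|\to1$. Thus, for small $\eta>0$, the function $f_*=\omega+\eta$ on $[-1,1]$ satisfies $T_\nu f_*\le(1-2c)f_*$. Since $T_\beta f_*(z)$ is upper semicontinuous in $(\beta,z)$, we have $T_\beta f_*\le(1-c)f_*$ for $\beta$ near $\nu$. Take $\|f\|_*=\sup|f|/f_*$.

(c) A change of variables gives $\int_{-1}^1 f\,\mathcal S\psi=\int_{-1}^1\psi\,T_\nu f$. Hence $\int f_*\,\mathcal S^j1\le C(1-c)^j$. By induction, $\mathcal S^j1$ is a positive mixture of the functions $(1+xy)^{-3}$ with $|y|\le\lambda$. Indeed,
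$$(1+\lambda xM)\big(1+y(M\oplus\lambda x)\big)=(1+yM)\big(1+\lambda x(M\oplus y)\big).$$
The supremum and Lipschitz constant of such a mixture are at most $C$ times its minimum. So $h=\sum_{j\ge0}\mathcal S^j1$ has the required properties. ∎

### B. A Coarse Description of the Posterior

We work with the subgraph $G_V$ induced by a fixed set $V$ of $N\ge n-\log^2n$ nodes. The posterior of its labels is
$$\mathbb P[\sigma=\tau\mid G_V]\propto\prod_{uj\in G_V}(1+\lambda_n\tau_u\tau_j)\,\exp\Big(-\frac{J_n}2\Big(\sum_u\tau_u\Big)^2\Big), \tag{8}$$
where $\lambda_n=\lambda+O(1/n)$ and $J_n=d\lambda/n+O(n^{-2})$.

Below we construct a randomized estimate $w=w(G_V)\in[-1,1]^V$ that treats the nodes symmetrically. We then set
$$S=\operatorname{sign}(w\cdot\sigma),\qquad m=\mathbb E[\sigma\mid\mathcal F],$$
where $\mathcal F$ is generated by $G_V$ and $S$. All auxiliary randomness, for all $V$, is included in every conditioning.

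**Lemma 2.** *The estimate $w$ can be chosen so that the following hold w.o.p.*

*(a) We have $\frac1n\sum_i|m_i|=\mathbb E|M|+O(n^{-c})$, and the empirical law of $(\sigma_i,m_i)$ lies in any prescribed weak neighborhood of the law of $(s,M)$.*

*(b) If $x\in[-2,2]^V$ is conditionally independent of $\sigma$ given $\mathcal F$, then $|x\cdot(\sigma-m)|\le n^{1-c}$. The probability bound is uniform in $x$.*

*(c) If $w',S'$ are the corresponding quantities for $V\setminus\{i\}$, then $SS'=\operatorname{sign}(w\cdot w')\neq0$.*

*Proof.* Let $\theta=n^{-c_1}$ and $R=\lceil C_1\log(1/\theta)\rceil$. We choose $C_1$ large, and then $c_1$ so small that $a^R$ and $1/\theta$ are at most $n^{1/20}$.

Domination by a branching process shows that $|B_l(i)|$ has $L^p$ norm at most $C_pa^l$. Breadth-first exploration, as in [3], couples the labeled ball $B_R(i)$ to the tree with failure probability $O(a^{2R}n^{-1/2})$. Resampling one node and its edges affects only the balls that contain it. Burkholder's inequality for the node-exposure martingale therefore gives the following fact.

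(LC) The average over $i$ of a bounded function of the labeled ball $B_R(i)$ is w.o.p. within $n^{-1/4}$ of its expectation on the tree. Independent marks on nodes and edges are allowed.

*Step 1: a rate on the tree.* Take offspring mean $d'\in[(1-\theta)d,d]$, and reveal each label at depth $j$ with probability $\eta\in[\theta^6,1]$. Let $\mu_j$ be the law of the posterior mean of the root. The sum $\Sigma$ of the revealed labels satisfies the Kesten–Stigum estimates
$$\mathbb E[s\Sigma]=\eta(d'\lambda)^j,\qquad\mathbb E\Sigma^2\le\eta d'^j+C\eta^2(d'\lambda)^{2j}.$$
So $\mu_j(x^2)\ge c_0>0$ for some $j=O(\log(1/\theta))$.

By (6) and Lemma 1(b), $Q$ contracts $\|D_\mu\|_*$ on a small ball of symmetric laws about $\nu$. The symmetric laws with $\mu(x^2)\ge c_0$ form a compact set. By [11], a bounded number of iterations maps all of them into the ball of half that radius. Replacing $d$ by $d'$ changes each iteration by $O(\theta)$ in total variation. Hence $\|D_{\mu_R}\|_*\le C\theta$. Since $\int_{-1}^1|x-z|\,dz=1+x^2$, we obtain
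$$\mu_R(|x|)=\mathbb E|M|+O(\theta),\qquad\mu_R(x^2)=q+O(\theta). \tag{9}$$

*Step 2: the estimate $w$.* We select from a list using held-out edges, an idea also used in [16]. Hold out each edge with probability $\theta$, and mark each node with probability $\theta^6$. For each possible labeling of the marked nodes, form a candidate $x$. Its entry $x_i$ is the tree posterior mean in the retained graph given the marked labels at distance $R$ from $i$, or zero if that ball is not a tree. W.o.p. there are at most $2^{2\theta^6n}$ candidates. By (LC) and (9), the candidate from the true labeling satisfies $\|x\|^2-2x\cdot\sigma\le-n(q-C\theta)$.

Condition on the retained graph, the marks and $\sigma$. W.o.p., the sum of $x_ux_j$ over held-out edges has conditional mean
$$\frac{\theta d}{2n}\big[(x\cdot\mathbf 1)^2+\lambda(x\cdot\sigma)^2\big]+O(1).$$
By Bernstein's inequality, it deviates by more than $\theta^3n$ with probability at most $2e^{-c\theta^5n}$. Thus $|x\cdot\sigma|$ can be estimated within $C\theta n$ for all candidates at once. Let $w$ minimize the resulting estimate of $\|x\|^2-2|x\cdot\sigma|$, with ties broken at random. Then w.o.p.
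$$\|w\|^2-2Sw\cdot\sigma\le-n(q-C\theta). \tag{10}$$

*Step 3: comparison with a genie.* Let $\ell_i$ be the tree posterior mean of $\sigma_i$ given the true labels at distance $R$. If $B_R(i)$ is not a tree, put $\ell_i=\sigma_i$. We claim that, for $x$ as in (b), w.o.p.
$$|x\cdot(\sigma-\ell)|\le n^{3/4}. \tag{11}$$
By a union bound over the values of $S$, we may assume that $x$ depends only on $G_V$ and independent randomness. We use a moment argument in the spirit of [17].

Put $F=x\cdot(\sigma-\ell)/n$, and let $F_i$ omit the terms indexed by $B_{2R}(i)$. Then $F_i$ does not depend on the labels in $B_{R-1}(i)$. Given the graph and all other labels, (8) shows that $\sigma_i-\ell_i$ has mean $O(|B_R(i)||\bar\sigma|+|B_R(i)|^2/n)$. With $\epsilon=n^{-1/3}$, this mean is $O(\epsilon)$ and $F-F_i=O(\epsilon^2)$ in every $L^p$.

Now write $\mathbb EF^{2p}=\frac1n\sum_i\mathbb E[x_i(\sigma_i-\ell_i)F^{2p-1}]$ and replace $F$ by $F_i$ in the $i$-th term. Hölder's inequality gives, for $t=\|F\|_{L^{2p}}$,
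$$t^{2p}\le C_p(\epsilon t^{2p-1}+\epsilon^2t^{2p-2}+\epsilon^{2p}).$$
Thus $t\le C_p\epsilon$, which proves (11).

*Step 4: conclusion.* By (LC) and (9), $\|\ell\|^2=n(q+O(\theta))$. Together with (10) and (11), this gives $\|\ell-Sw\|^2\le C\theta n$. Next, by (11),
$$\|m-Sw\|^2=\mathbb E[(m-Sw)\cdot(\sigma-Sw)\mid\mathcal F]\le\|m-Sw\|\sqrt{C\theta n}+Cn^{3/4}.$$
Hence w.o.p.
$$\|m-\ell\|^2\le C\theta n. \tag{12}$$
Parts (a) and (b) follow from (LC), (9), (11) and (12). Deleting $i$ changes $\ell$ only on $B_R(i)$. So $Sw$ and $S'w'$ are both within $o(\sqrt n)$ of $\ell$, which gives (c). ∎

Suppose that two observations coincide on an event that holds w.o.p. Conditioned on that event they give the same posterior, so their posteriors differ negligibly in expected total variation. By Lemma 2(c), we may therefore identify $\mathcal F$ with the information in $(G_V,S')$. We omit negligible errors from now on.

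Write $\langle\cdot\rangle$ for the average over independent samples $\tau,\tau^1,\tau^2$ from the posterior given $\mathcal F$. Put
$$\tilde\tau=\tau-m,\qquad K_{ij}=\langle\tilde\tau_i\tilde\tau_j\rangle,\qquad\Omega=\tfrac1n\,\tilde\tau^1\cdot\tilde\tau^2,\qquad\zeta=\bar\tau^2+\tfrac1n .$$
Since $\tau$ has the law of $\sigma$, both $\bar\tau$ and $\bar m$ are $O(n^{-1/2})$ in every $L^p$. We have $|\Omega|\le4$ and $\langle\Omega^2\rangle=n^{-2}\sum_{ij}K_{ij}^2$. Lemma 2(b) gives $|\Omega|\le n^{-c}$ w.o.p. Hence w.o.p., for every function $f$,
$$\|K\|\le Cn^{1-c},\qquad\sum_j|\langle f\tilde\tau_j\rangle|^2\le\|K\|\,\langle|f|^2\rangle . \tag{13}$$

Call a node *small* if its component is a tree with at most $\log^2n$ nodes. By Cayley's formula, a given node is small with component size $t$ with probability at most $C(de^{1-d})^t$. Put $\chi_i=\sum_j\lambda^{\operatorname{dist}(i,j)}$ for small $i$, and $\chi_i=0$ otherwise.

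By (10), the labels outside a small component $\mathcal T$ determine $S$ w.o.p. Given those labels, (8) is the broadcast law on $\mathcal T$ tilted by $\exp\big(-d\lambda\bar\sigma\sum_{j\in\mathcal T}\tau_j+O(|\mathcal T|^2/n)\big)$. Expanding the tilt gives
$$m_i=-d\lambda\,\chi_i\,\bar m+O(\langle\zeta\rangle\log^4n)\qquad\text{for small }i. \tag{14}$$

Let $m_i^\circ=m_i\mathbf 1\{i\text{ is not small}\}$. Below, $y$ denotes either $m$ or $m^\circ$. By (14), Lemma 2(a) holds for both.

### C. Removing One Node

Fix $i\in V$, with neighbor set $A$ and degree $k$. Primes refer to the system $V\setminus\{i\}$; in particular, inside $\langle\cdot\rangle'$ we center at $m'$. Let $\mathcal G'$ be generated by the graph and labels of that system. We write $F_1\lesssim F_2$ for $|F_1|\le C^{k+1}F_2$, and put
$$\hat y_i=\bigoplus_{u\in A}\lambda y'_u .$$

By (8), the posterior of $(\sigma_i,\sigma_{V\setminus\{i\}})=(s,\tau)$ is the primed posterior reweighted by
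$$L_s(\tau)=e^{-J_nsn\bar\tau}\prod_{u\in A}(1+\lambda_ns\tau_u)=(1-d\lambda s\bar\tau)\prod_{u\in A}(1+\lambda s\tau_u)+O(C^{k+1}\zeta),$$
and $L_s\ge C^{-k-1}$. Treat $\tau_*=\bar\tau$ as one more neighbor, and write $\tilde\tau_I=\prod_{u\in I}\tilde\tau_u$ for $I\subseteq A\cup\{*\}$. Expand the product about $m'$. For $j\ne i$ and any $f$ with $\langle f\rangle'=0$, this gives
$$m_i-\hat m_i+d\lambda(1-\hat m_i^2)\,\bar m'\ \lesssim\ \xi:=\langle\zeta\rangle'+\sum_{|I|\ge2}|\langle\tilde\tau_I\rangle'|, \tag{15}$$
$$\langle f\rangle\ \lesssim\ \langle|f|\zeta\rangle'+\sum_{|I|\ge1}|\langle f\tilde\tau_I\rangle'|, \tag{16}$$
$$K_{ij}-\sum_{u\in A}\frac{\partial\hat m_i}{\partial m'_u}K'_{uj}\ \lesssim\ \langle\zeta\rangle'+|\langle\tilde\tau_*\tilde\tau_j\rangle'|+\sum_{|I|\ge2}|\langle\tilde\tau_I\tilde\tau_j\rangle'|+(|\bar m'|+\xi)\sum_{u\in A}|K'_{uj}|. \tag{17}$$
For (17) we used $K_{ij}=\sum_s(s-m_i)\langle L_s\tilde\tau_j\rangle'/\sum_s\langle L_s\rangle'$.

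Given $\mathcal G'$ and $\sigma_i$, nodes belong to $A$ independently, each with probability at most $a/n$. So for $t\ge1$, any constant $C_0$, and $f$ determined by $\mathcal G'$,
$$\mathbb E\Big[C_0^k\sum_{|I|=p}|\langle f\tilde\tau_I\rangle'|^t\,\Big|\,\mathcal G'\Big]\le\frac{C^p}{p!}\cdot\frac1{n^p}\sum_{u_1,\dots,u_p}|\langle f\tilde\tau_{u_1}\cdots\tilde\tau_{u_p}\rangle'|^t . \tag{18}$$
Sets containing $*$ are covered by Jensen's inequality. When $t=2$, the average on the right equals $\langle f(\tau^1)f(\tau^2)\Omega^p\rangle'$. With exchangeability, this gives
$$\mathbb E[C_0^k\xi^2]+\mathbb E(m_j-m_j')^2\le C\big(\mathbb E\langle\Omega^2\rangle'+1/n\big). \tag{19}$$

We next control averages over nodes. Let $\mathsf E^y$ refer to the experiment of Section III-A with intensity $\frac dn\sum_u(1+\lambda s\sigma_u)\delta_{y_u}$. Fix $\gamma\in(0,1]$. Let $\Phi(s,\{x_1,\dots,x_k\})$ be bounded by $C^{k+1}$, and $\gamma$-Hölder in each point with constant $C^{k+1}$. Define
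$$\Phi_i=\Phi(\sigma_i,\{y'_u\}_{u\in A}),\qquad\tilde\Phi_i=\Phi_i-\mathbb E[\Phi_i\mid\mathcal G'],\qquad W(\psi)=\frac1n\sum_u(\sigma_u-m_u)\psi(y_u).$$

**Lemma 3.** *Suppose that $\delta\ge1/n$ bounds $\mathbb E|y_j-y_j'|^{2\gamma}$ for node sets of sizes $N$ and $N-1$. Then*
$$\big|\mathbb E[\Phi_i\mid\mathcal G']-\mathsf E^y\Phi\big|\le\frac Cn\Big(1+\sum_{j\ne i}|y_j-y'_j|^\gamma\Big), \tag{20}$$
$$\mathbb E\Big(\frac1n\sum_i\tilde\Phi_i\Big)^2\le C\delta,\qquad\mathbb E\,W(\psi)^2\le C\delta\,\|\psi\|^2_{C^\gamma}. \tag{21}$$

*Proof.* Replacing one Bernoulli edge indicator by a Poisson variable costs $O(n^{-2})$. Moving each point from $y_j'$ to $y_j$, and adding the point $y_i$, then gives (20).

The first bound in (21) is a leave-one-out variance bound, as in [18]. For $i\ne j$, let $\Phi_i^{(j)}$ and $\tilde\Phi_i^{(j)}$ be computed in $V\setminus\{j\}$. Both $\tilde\Phi_i$ and $\tilde\Phi_i^{(j)}$ have mean zero given the graph and labels on $V\setminus\{i\}$, and those data determine $\tilde\Phi_j^{(i)}$. The same holds with $i$ and $j$ exchanged. Hence
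$$\mathbb E\tilde\Phi_i\tilde\Phi_j=\mathbb E\big[(\tilde\Phi_i-\tilde\Phi_i^{(j)})(\tilde\Phi_j-\tilde\Phi_j^{(i)})\big]\le\mathbb E(\Phi_i-\Phi_i^{(j)})^2\le C\delta .$$
The last step uses $\mathbb P[j\in A]\le a/n$ and the Hölder bound, averaged over $A$ as in (18). The diagonal terms contribute $O(1/n)$.

For the second bound, assume $\|\psi\|_{C^\gamma}\le1$ and put $H(\psi)=\frac1n\sum_u\sigma_u\psi(y_u)$. Take $\Phi=\sum_{u\ne u'}\psi(x_u)x_{u'}$, for which
$$\mathsf E^y\Phi=d^2\Big[\bar y\cdot\frac1n\sum_u\psi(y_u)+\lambda^2H(\psi)H(\mathrm{id})\Big].$$
Here each $\Phi_i$ is $\mathcal F$-measurable. By the bounds just proved, $H(\psi)H(\mathrm{id})$ is within $C\sqrt\delta$ in $L^2$ of an $\mathcal F$-measurable variable, and so is $H(\mathrm{id})^2$. W.o.p. $H(\mathrm{id})\ge q/2$, and on this event $H(\psi)$ is a Lipschitz function of these two products. So $H(\psi)$ has the same property. Since $W(\psi)=H(\psi)-\mathbb E[H(\psi)|\mathcal F]$, the bound follows. ∎

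### D. Decay of Correlations

**Lemma 4.** *There is $\gamma\in(\frac12,1)$ such that, for $N\in\{n-1,n\}$, $j\neq i$ and any constant $C_0$,*
$$\mathbb E\langle\Omega^2\rangle\le\frac Cn,\quad\ \mathbb E\|K\|\le Cn^{1/2-c},\quad\ \mathbb E|y_j-y'_j|^{2\gamma}\le\frac Cn,\quad\ \mathbb E[C_0^k\xi]\le Cn^{-1/2-c}.$$

*Proof.* With $h$ from Lemma 1(c), define for each size $N$
$$\Gamma_N(l)=\frac1{n^2}\sum_{i,j}\mathbb E\big[h(m_i)K_{ij}^2\,\mathbf 1\{\operatorname{dist}(i,j)\ge l\}\big],\qquad\delta_N=\frac1n+\max_{1\le t\le3}\Gamma_{N-t}(0).$$
Note that $\mathbb E\langle\Omega^2\rangle\le\Gamma_N(0)$. We claim that there is $\alpha<1$ such that, for $l\ge1$,
$$\Gamma_N(l)\le\alpha\,\Gamma_{N-1}(l-1)+Cn^{-c}\delta_N+Ca^{2l}n^{-2}. \tag{22}$$

*Error terms.* The error in (17) has mean square at most $Cn^{-c}\delta_N$ after averaging over $j$. Its first term contributes $O(n^{-2})$, and its second is handled by (13). For its third, (18) produces the moments $\langle\Omega^{p+1}\rangle'$ with $p\ge2$, and $|\Omega|\le n^{-c}$ w.o.p. For its fourth, use (19) and the bound $\frac1n\sum_jK'^2_{uj}\le Cn^{-c}$ from (13). By that bound, (15) and Cauchy–Schwarz, replacing $h(m_i)$ by $h(\hat m_i)$ in the main term also costs at most $Cn^{-c}\delta_N$.

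Fix $j$, and put $k_u=K'_{uj}\mathbf 1\{\operatorname{dist}'(u,j)\ge l-1\}$. If $\operatorname{dist}(i,j)\ge l$, then $k_u=K'_{uj}$ for all $u\in A$. Up to a factor arbitrarily close to one, it remains to bound the average over $j$ of
$$\mathbb E\Big[h(\hat m_i)\Big(\sum_{u\in A}\frac{\partial\hat m_i}{\partial m'_u}k_u\Big)^2\Big].$$
Expand the square and condition on $\mathcal G'$. Once one or two neighbors are singled out, $\sigma_i$ and the $\oplus$-sum over the other neighbors have a joint law close to that of $(s,M)$, by Lemma 2(a). Let $\eta>0$ be a small constant.

*Diagonal terms.* Within $\frac\eta n\sum_uk_u^2$, these sum to
$$\frac dn\sum_uk_u^2\;\mathbb E_{s,M}\Big[(1+\lambda s\sigma_u)\,h(M\oplus\lambda x)\,\big(\partial_x(M\oplus\lambda x)\big)^2\Big]_{x=m'_u}.$$
We may replace $s$ by $M$, and conditioning on $\mathcal F'$ replaces $\sigma_u$ by $m'_u$. The result is $\frac1n\sum_uk_u^2\,\mathcal Sh(m'_u)$, and $\mathcal Sh\le(1-1/\max h)\,h$.

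*Off-diagonal terms.* Within $\frac\eta n\sum_uk_u^2$, these sum to $n^{-2}\sum_{u,u'}k_uk_{u'}P(\sigma_u,m'_u,\sigma_{u'},m'_{u'})$. Here $P$ is a fixed polynomial approximating the limiting continuous kernel. This is bounded by a constant times a finite sum of squares of the quantities
$$\frac1n\sum_uk_u(\sigma_u-m'_u)\psi(m'_u)\qquad\text{and}\qquad\frac1n\sum_uk_u\psi(m'_u),$$
where $\psi$ is a monomial.

Given $\mathcal F'$, the first has second moment at most $Cn^{-c}\frac1n\sum_uk_u^2$, by (13). The second is within $|B'_l(j)|/n$ of $\langle f\tilde\tau_j\rangle'$, where $f=\frac1n\sum_u\tilde\tau_u\psi(m'_u)$. By (19) and Lemma 3 with $\gamma=1$, we have $\mathbb E\langle f^2\rangle'\le C\delta_N$. So by (13), the mean square of the second quantity, averaged over $j$, is at most $Cn^{-c}\delta_N+Ca^{2l}n^{-2}$. Taking $\eta$ small proves (22).

*Iteration.* Since $\Gamma_N(0)\le\Gamma_N(1)+C/n$, (22) gives
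$$\Gamma_N(0)\le\frac{1+\alpha}2\max_{1\le t\le3}\Gamma_{N-t}(0)+\frac Cn.$$
Starting from the trivial bound at size $n-\log^2n$, we obtain $\Gamma_N(0)\le C/n$ for $N\ge n-\frac12\log^2n$. Iterating (22) in $l$ now gives
$$\Gamma_N(l)\le C\alpha^l/n\qquad(N\ge n-2,\ \ l\le l_0:=\lfloor c_2\log n\rfloor), \tag{23}$$
for a sufficiently small $c_2>0$.

Split $K$ at distance $l_0$. The near part has norm at most $\max_i|B_{l_0}(i)|$, whose expectation is $O(n^{1/4})$. The far part has expected Frobenius norm at most $(Cn\alpha^{l_0})^{1/2}$. This proves the bound on $\mathbb E\|K\|$.

For $u\neq j$ we have $\mathbb P[\operatorname{dist}(u,j)=l]\le a^l/n$. So Hölder's inequality and (23) give
$$\mathbb E|K_{uj}|^{2\gamma}\le\frac Cn\sum_{l<l_0}(a^{1-\gamma}\alpha^\gamma)^l+C\Big(\frac{\alpha^{l_0}}n\Big)^\gamma\le\frac Cn$$
for $\gamma<1$ close enough to one. By (18), this controls the terms with $|I|=1$ in (16) for $f=\tilde\tau_j$, and the terms with $|I|=2$ in $\xi$. In both places the remaining terms have mean square $O(n^{-1-c})$, because they involve $\Omega^p$ with $p\ge3$. After increasing $\gamma$ if necessary, the last two bounds follow for $y=m$.

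Finally, deleting $i$ changes whether $j$ is small only if $j$ lies in a small component of $V\setminus\{i\}$ adjacent to $i$. This has probability $O(1/n)$, which settles the case $y=m^\circ$. ∎

From now on $V=\{1,\dots,n\}$, and $\mu$ is the empirical law of $y$. We record three consequences.

First, $\mathbb E|y_j-y_j'|\le Cn^{-1/2-c}$. Hence the left side of (20) is $o_1$ when $\Phi$ is Lipschitz.

Second, put $\Lambda(\psi)=\frac1n\sum_i\psi(\hat y_i)-\mathsf E^y\psi(X)$. Let $\mathcal K$ be the class of functions $\psi$ on $[-1,1]$ for which $\psi$, $\psi'$ and the total variation of $\psi'$ are bounded by a fixed constant. There is a random variable $\Theta$, bounded in $L^2$, such that
$$\sqrt n\,\big(|\Lambda(\psi)|+|W(\psi)|\big)\le\Theta\,\|\psi\|_\infty^{\,\eta}\quad\text{for all }\psi\in\mathcal K,\qquad\eta=\tfrac{1-\gamma}4 . \tag{24}$$
To see this, expand $\psi$ in the functions $e_t(x)=\cos(\pi t(x+1)/2)$, $t=0,1,\dots$. The coefficients are at most
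$$C\min\big(\|\psi\|_\infty,(1+t)^{-2}\big)\le C\|\psi\|_\infty^\eta(1+t)^{2\eta-2}.$$
By Lemmas 3 and 4, $\sqrt n\,\Lambda(e_t)$ and $\sqrt n\,W(e_t)$ have $L^2$ norm at most $C(1+t)^\gamma$. The series converges because $\gamma+2\eta<1$.

Third, if $\phi(s,x)$ is smooth in $x$, or equals $|x-z|$, then, uniformly in $z$,
$$\mathsf E^y\phi(s,X)-\mathsf E_\mu\phi(s,X)=W(\psi_\phi)+o_1,\qquad\psi_\phi(x):=d\lambda\,\mathbb E\big[s\big(\phi(s,M\oplus\lambda x)-\phi(s,M)\big)\big]. \tag{25}$$
Indeed, by (4) the left side equals $\frac1n\sum_u(\sigma_u-y_u)\tilde\psi(y_u)$, where $\tilde\psi$ is defined like $\psi_\phi$ with the interpolated law of $(s,X)$ in place of that of $(s,M)$. Since $\tilde\psi(0)=0$, this is $W(\tilde\psi)$. Now $\tilde\psi-\psi_\phi$ lies in $\mathcal K$ and tends to zero uniformly, in probability, by Lemma 2(a). So (24) gives (25). It also shows that the left side of (25) is $O(n^{-1/2})$ in $L^2$.

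### E. The Posterior Imbalance

Put $U=\sqrt n\,\bar\sigma$ and $Z=\sqrt n\,\bar m=\mathbb E[U|\mathcal F]$.

**Lemma 5.** *The equation $g=1+\mathcal Lg$ has a smooth solution. For any such solution, $Z$ converges in law to $N(0,v)$, with $v$ as in (2). Moreover $0<v\le1$.*

*Proof. Step 1: a linear equation.* Take $y=m$. For smooth $g$, let $\phi(s,x)=(s-x)g(x)$ and $\Phi_i=\phi(\sigma_i,\hat m_i)$. Put $b_g=d\lambda\,\mathbb E[(1-M^2)\partial_x\phi(s,M)]$. By (15) and Lemmas 2(a) and 4,
$$W(g)=\frac1n\sum_i\Phi_i-b_g\bar m+o_1=\frac1n\sum_i\tilde\Phi_i+\mathsf E^y\phi(s,X)-b_g\bar m+o_1 .$$
By (3), $\mathsf E_\mu\phi(s,X\oplus\tanh(-d\lambda\bar m))=0$. Hence $\mathsf E_\mu\phi(s,X)$ is $O(|\bar m|)$ and equals $b_g\bar m+o_1$. Also $\psi_\phi=\mathcal Lg$, because $1-M(M\oplus\lambda x)=(1-M^2)/(1+\lambda xM)$. So (25) gives
$$W(g-\mathcal Lg)=\frac1n\sum_i\tilde\Phi_i+o_1. \tag{26}$$
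The same estimates, with (19) and (20), show that
$$\tilde\Phi_1=(\sigma_1-m_1)g(m_1)+O(n^{-1/2})\quad\text{in }L^2. \tag{27}$$

*Step 2: a Stein identity.* Put $\mathcal I(g)=\mathbb E[(1-M^2)g(M)]$. We claim that, for real $t_1,t_2$,
$$\mathbb E\big[\sqrt n\,W(g-\mathcal Lg)\,e^{\mathrm it_1U+\mathrm it_2Z}\big]=\mathrm it_1\mathcal I(g)\,\mathbb E\,e^{\mathrm it_1U+\mathrm it_2Z}+o(1). \tag{28}$$
By (26) and exchangeability, the left side is $\sqrt n\,\mathbb E[\tilde\Phi_1e^{\mathrm it_1U+\mathrm it_2Z}]+o(1)$. Let primes refer to the deletion of node 1. Applying (16) and (18) to $f=\sqrt n\,\tilde\tau_*$ gives
$$\mathbb E(Z-Z')^2\le C\,\mathbb E\langle|f(\tau^1)f(\tau^2)\Omega|\rangle'+C/n\le Cn^{-1/2}.$$
Both $Z$ and $Z'$ are $\mathcal F$-measurable. By (27), (13) and Lemma 4, replacing $Z$ by $Z'$ therefore costs at most
$$C\sqrt n\,\|Z-Z'\|_{L^2}\Big(n^{-1/2}+\big\|\langle\tilde\tau_1e^{\mathrm it_1\sqrt n\bar\tau}\rangle\big\|_{L^2}\Big)\le Cn^{1/4}\Big(n^{-1/2}+\sqrt{\mathbb E\|K\|/n}\Big)=o(1).$$
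Next, $e^{\mathrm it_1U}=e^{\mathrm it_1U'}(1+\mathrm it_1\sigma_1/\sqrt n+O(1/n))$. Given $\mathcal G'$, the variable $\tilde\Phi_1$ has mean zero, and the mean of $\sigma_1\tilde\Phi_1$ converges in probability to $\mathbb E[s\,\phi(s,M)]=\mathcal I(g)$. This proves (28).

*Step 3: solvability.* Work in the Hardy space of power series with square-summable real coefficients. For $|m|<1$, the map $g\mapsto\frac{\sqrt{1-m^2}}{1+mx}\,g(m\oplus x)$ is unitary, and its inverse is obtained by replacing $m$ with $-m$. Since $M$ is symmetric, the operator
$$\mathcal Ug(x)=\mathbb E\Big[\frac{1-M^2}{1+Mx}\,g(M\oplus x)\Big]$$
is bounded and self-adjoint. The diagonal operator $\mathcal Vg(x)=d\lambda\,(g(\lambda x)-g(0))$ is compact and self-adjoint. Its range consists of functions analytic in $|x|<1/\lambda$. We have $\mathcal L=\mathcal{VU}$.

By the Fredholm alternative, $g=1+\mathcal Lg$ is solvable if every $f$ with $f=\mathcal{UV}f$ satisfies $f(0)=0$. For such an $f$, the function $g_0=\mathcal Vf$ is smooth and satisfies $g_0=\mathcal Lg_0$. Then (28) with $(t_1,t_2)=(1,0)$ forces $\mathcal I(g_0)=0$. Thus $f(0)=\mathcal Ug_0(0)=\mathcal I(g_0)=0$, as needed. The resulting solution is smooth on $[-1,1]$, because $g-1$ lies in the range of $\mathcal V$.

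*Step 4: the limit.* For a smooth solution $g$, we have $\sqrt n\,W(g-\mathcal Lg)=U-Z$. The pair $(U-Z,Z)$ is bounded in every $L^p$. By (28), the characteristic function $\varphi(t_1,t_2)$ of any subsequential limit of this pair satisfies $\partial_{t_1}\varphi=-t_1\mathcal I(g)\varphi$. Since $U$ converges to $N(0,1)$,
$$e^{-t^2/2}=\varphi(t,t)=e^{-\mathcal I(g)t^2/2}\varphi(0,t).$$
Hence $Z$ converges to $N(0,v)$, and $v=\lim\mathbb EZ^2\le1$.

*Step 5: positivity.* Take $\Phi_i=\sum_{u\in A}m'_u$ and $F=n^{-1/2}\sum_i\Phi_i$. Here $\mathsf E^y\Phi=d\bar m$, so $F$ is bounded in $L^2$ by Lemma 3. We have
$$\mathbb E[\Phi_1\mid\mathcal G',\sigma_1]=d\bar m'+d\lambda\sigma_1\cdot\frac1n\sum_u\sigma_um'_u .$$
Since $F$ is $\mathcal F$-measurable,
$$\mathbb E[FZ]=\mathbb E[FU]=\mathbb E\Big[\Phi_1\sum_j\sigma_j\Big]=dn\,\mathbb E(\bar m')^2+d\lambda q+o(1).$$
By Cauchy–Schwarz, $\mathbb EZ^2$ is bounded away from zero. ∎

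### F. The Two Contributions to the Error

**Lemma 6.** *We have $\mathbb E|m_1^\circ|=\mathbb E|M|+o(n^{-1/2})$ and*
$$\mathbb E|m_1|=\mathbb E|M|+\frac{2\kappa}{\sqrt n}+o(n^{-1/2}).$$

*Proof.* Take $y=m^\circ$. If $i$ is small, then $y_i=\hat y_i=0$. Otherwise we apply (15) to $i$, and (14) to those neighbors that are small after $i$ is deleted. In both cases Lemma 4 gives
$$y_i=\hat y_i-\bar m\,Y_i+o_1,\qquad Y_i:=d\lambda(1-y_i^2)\Big(1+\lambda\sum_{u\in A}\chi'_u\Big)\mathbf 1\{i\text{ is not small}\}.$$
The variables $Y_i$ have bounded moments and are w.o.p. at most $C\log^4n$.

By (12) and the exponential tail of small components, $(y_i,Y_i)$ can be approximated in probability by a function of a labeled ball of large fixed radius. So by (LC), the measure $\frac1n\sum_iY_i\delta_{y_i}$ converges weakly, in probability, to a deterministic measure $\pi$. Only surviving trees contribute to $\pi$, so it has no atoms by Lemma 1(a). The distribution functions therefore converge uniformly. We now use
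$$\big|\,|x+t|-|x|-t\operatorname{sign}x\,\big|\le2|t|\,\mathbf 1\{|x|\le|t|\}$$
to obtain, uniformly in $z$,
$$\mu(|\cdot-z|)=\frac1n\sum_i|\hat y_i-z|-\bar m\,c_*(z)+o_1,$$
where $c_*(z)=\int\operatorname{sign}(x-z)\,\pi(dx)$ is continuous.

Combine this with the definition of $\Lambda$, with (25) and with (6). For $\mathcal R:=(I-T_\beta)D_\mu\in\mathcal C_0$, we get
$$\mathcal R(z)=\Lambda(|\cdot-z|)+W(\psi_{|\cdot-z|})-\bar m\,c_*(z)+\bar y\,\big(z-c_\nu(z)\big)+o_1. \tag{29}$$
Here we used that $\bar y=O(n^{-1/2})$ in $L^2$, by (14), and that $\mu$ and $\beta$ converge to $\nu$ in probability.

By (24) and (29), the functions $\sqrt n\,\mathcal R$ are tight in $\mathcal C_0$ and have uniformly integrable norms. Their means tend to zero uniformly. Indeed, $W(\psi)$ has mean zero, and so do $\bar m$ and $\bar y$, by the symmetry $\sigma\mapsto-\sigma$. Also $\mathbb E\Lambda(|\cdot-z|)=o(n^{-1/2})$ uniformly in $z$, by (20) with exponent one.

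By Lemma 1(b), w.o.p. $(I-T_\beta)^{-1}$ is given by a uniformly convergent Neumann series. As $\beta\to\nu$, it converges to $(I-T_\nu)^{-1}$ uniformly on compact subsets of $\mathcal C_0$. Hence
$$\mathbb ED_\mu=(I-T_\nu)^{-1}\,\mathbb E\mathcal R+o(n^{-1/2})=o(n^{-1/2}).$$
Evaluating at $z=0$ proves the first claim.

For the small nodes, (14) gives
$$\mathbb E|m_1|-\mathbb E|m_1^\circ|=d\lambda\,\mathbb E\big[\bar\chi\,|\bar m|\big]+o(n^{-1/2}).$$
Conditioned on extinction, the tree has Poisson($d\rho$) offspring. By (LC) and the exponential tail of small components, $\bar\chi$ therefore converges in $L^2$ to
$$\rho\sum_{l\ge0}(d\rho\lambda)^l=\frac{\rho}{1-d\lambda\rho}.$$
By Lemma 5, $\sqrt n\,\mathbb E|\bar m|\to\sqrt{2v/\pi}$. The second claim follows from (2). ∎

### G. Proof of Necessary Condition (Theorem 1)

Fix a decoder, and include its randomness in $\mathcal F$. By Lemma 2(b), $|\hat\sigma\cdot(\sigma-m)|\le n^{1-c}$ w.o.p.

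On the $\mathcal F$-measurable event $|\hat\sigma\cdot m|>n^{1-c}$, the sign of $\hat\sigma\cdot\sigma$ is w.o.p. that of $\hat\sigma\cdot m$. The conditional mean of $|\hat\sigma\cdot\sigma|$ is then $|\hat\sigma\cdot m|\le\sum_i|m_i|$, up to a negligible error. On the complementary event, w.o.p. $|\hat\sigma\cdot\sigma|\le2n^{1-c}\le\sum_i|m_i|$, by Lemma 2(a).

Thus $\mathbb E[r]\ge\frac12(1-\mathbb E|m_1|)$, up to a negligible error that is uniform over decoders. Lemma 6 completes the proof. ∎

### H. Proof of High-Probability Sufficient Condition (Theorem 2)

The decoder is as follows.

1. Compute the estimate $w$ of Lemma 2.
2. Compute $m^+=\mathbb E[\sigma\mid G,\,w,\,w\cdot\sigma>0]$, and output $\hat\sigma_i=\operatorname{sign}(m_i^+)$. Ties, and the case $w=0$, are resolved arbitrarily.

The posterior (8) is invariant under $\tau\mapsto-\tau$, so $m=Sm^+$. Hence $S\hat\sigma\cdot m=\sum_i|m_i|$. By Lemma 2(a) and (b), w.o.p. $S\hat\sigma\cdot\sigma=n\,\mathbb E|M|+O(n^{1-c})$. Thus $r=p^*+O(n^{-c})$ w.o.p., and decreasing $c$ removes the implied constant. ∎

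### I. Proof of Refined Sufficient Condition (Theorem 3)

For the same decoder,
$$\mathbb E|\hat\sigma\cdot\sigma|\ge\mathbb E[S\hat\sigma\cdot\sigma]=\mathbb E[S\hat\sigma\cdot m]=n\,\mathbb E|m_1|.$$
Hence $\mathbb E[r]\le\frac12(1-\mathbb E|m_1|)$, which equals $p^*-\kappa/\sqrt n+o(n^{-1/2})$ by Lemma 6. ∎
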